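# Decentralized Control of Linear Stochastic Systems with Quadratic Costs: Reduction to a Finite-Dimensional Centralized System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Itô system with state- and control-dependent noise, deterministic coefficients and a known initial state. It is steered by $N$ cooperating controllers, each of whom observes the projection of the $d$-dimensional driving Brownian motion on a fixed subspace. The subspaces are arbitrary. For every $\varepsilon\in(0,1]$ we construct a classical system, with one fully informed controller, which is equivalent to the given one up to a factor $1+\varepsilon$ in every nonnegative quadratic cost. The state dimension is multiplied by $O((\log (3/\varepsilon))^{N^2d^2})$, with a constant depending on the subspaces but not on the coefficients or the horizon. For uniformly positive control weights, one matrix Riccati equation then yields finite-dimensional decentralized controllers within a factor $1+\varepsilon$ of the optimum. For constant coefficients we obtain an exact result: decentralized mean-square stabilizability is equivalent to one finite linear matrix inequality, and finite-dimensional time-invariant linear controllers suffice. If two of the projections do not commute, an example shows that $(1+\varepsilon)$-optimal linear controllers can need dimension at least a constant times $\sqrt{\log(1/\varepsilon)}$.

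## 1. Introduction and formulation of the problem

Fix subspaces $H^1,\dots,H^N$ of $\mathbb R^d$, called the *information pattern*, and let $\pi_i$ be the orthogonal projection onto $H^i$. Let $W$ be a $d$-dimensional Brownian motion. The augmented filtrations of $W$ and of $Y^i:=\pi_iW$ are $(\mathcal F_t)$ and $(\mathcal F^i_t)$. A prime denotes transposition, $\|\cdot\|$ is the operator norm, and $R\gg0$ means that $R$ is positive definite uniformly in time. We write $[N]=\{1,\dots,N\}$. The constant $c$ may change from line to line.

The state $X$ takes values in $\mathbb R^n$ and satisfies

$$dX_t=(AX_t+Bu_t)\,dt+\sum_{j=1}^d(C^jX_t+D^ju_t)\,dW^j_t,\qquad X_0=x. \tag{1.1}$$

The control $u=(u^1,\dots,u^N)$ takes values in $\mathbb R^l=\bigoplus_i\mathbb R^{l_i}$. It is *admissible* if each $u^i$ is $(\mathcal F^i_t)$-progressively measurable and $\mathbb E\int_0^T|u|^2dt<\infty$ for all finite $T$. We then call $Z=(X,u)$ an admissible pair. The cost is

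$$J^T(u)=\mathbb E\int_0^T\big[\langle QX_t,X_t\rangle+\langle Ru_t,u_t\rangle\big]dt+\mathbb E\langle GX_T,X_T\rangle, \tag{1.2}$$

with $Q,R,G\ge0$ and without the last term if $T=\infty$. Its infimum over admissible controls is $V^T(x)$. Except in Section 4.3, all coefficients are deterministic, measurable and locally bounded in time.

Suppose that everybody observes $W$, that $T<\infty$ and that $R\gg0$. Put
$$\mathcal N(P)=R+\sum_j(D^j)'PD^j,\qquad \mathcal S(P)=B'P+\sum_j(D^j)'PC^j.$$
Classical theory states that the Riccati equation

$$\dot P+PA+A'P+\sum_j(C^j)'PC^j+Q-\mathcal S(P)'\mathcal N(P)^{-1}\mathcal S(P)=0,\qquad P_T=G, \tag{1.3}$$

has a unique nonnegative solution, that $V^T(x)=\langle P_0x,x\rangle$, and that the optimal control is

$$u=\Theta X,\qquad \Theta=-\mathcal N(P)^{-1}\mathcal S(P). \tag{1.4}$$

See Wonham [12], Bismut [2] and Tang [10].

Hu and Tang [4] solved the case of one deterministic and one fully informed controller with two Riccati equations. They separate the state into its mean and its fluctuation, as in the mean-field theory of Yong [14]. On the infinite horizon they assume that the informed controller can stabilize the system alone. Xu, Wang and Zhang [13] characterized stabilizability for two nested information sets in discrete time, and the preprint [16] does so for mean-field systems. Qi, Xie and Zhang [7] treat controllers with different delays. Shi, Wang and Xiong [9] treat a game with overlapping information. For general patterns, Charalambous and Ahmed [3] give optimality conditions involving conditional expectations, extending the team theory of Radner [8]. Wei and Yong [11] develop Riccati equations for operators on spaces of random variables.

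For a general pattern, the optimality conditions generate arbitrarily long products of the operators $\mathbb E[\,\cdot\,|\mathcal F^i_t]$. If the projections $\pi_i$ do not commute, these products do not reduce to finitely many. This already happens for two sensors that read $W^1+W^2$ and $W^1+W^3$. One can truncate the Wiener chaos expansion, but the error then depends on the coefficients and the horizon. Truncation does not decide stabilizability, because a neglected component may grow exponentially.

We show that every pattern nevertheless reduces to the classical problem in finite dimensions. A *linear strategy of order $p$* is a control of the form

$$u^i=\mathsf K^i\eta^i,\qquad d\eta^i=\mathsf A^i\eta^i\,dt+\sum_j\mathsf C^{ij}\eta^i\,dY^{ij},\qquad \eta^i_0=\mathsf L^ix, \tag{1.5}$$

where $\dim\eta^i\le p$, the matrices are deterministic and locally bounded, and $Y^{ij}$ is the $j$th coordinate of $Y^i$. It is *time-invariant* if the matrices are constant. Our results are the following.

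* System (1.1) is equivalent, up to a factor $1+\varepsilon$ in all nonnegative quadratic costs, to a fully observed system of dimension $nr$. The number $r\le c(\log(3/\varepsilon))^{N^2d^2}$ depends only on the pattern and on $\varepsilon$ (Theorems 2.3 and 3.2).
* For $R\gg0$ and $T<\infty$, one Riccati equation gives a $(1+\varepsilon)$-optimal linear strategy of order $nr^2$ (Theorem 3.3). Theorem 5.3 is the infinite-horizon counterpart for constant coefficients.
* For constant coefficients, stabilizability by arbitrary admissible controls is equivalent to a finite linear matrix inequality. It implies exponential stabilizability by a time-invariant linear strategy of order $c(N,d)\,n$ (Theorem 5.2). This statement involves no approximation.
* For every noncommuting pattern, a positive power of $\log(1/\varepsilon)$ is unavoidable in the first two statements (Theorem 4.1).

We know of no earlier finite stabilizability criterion, or approximation uniform in the data, for noncommuting patterns. As in [4], the controllers know $x$ and observe noise. Output feedback is a different problem and is not treated. Our constants are large and have not been optimized.

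The algebraic idea comes from Kinser's splitting principle [6] for high tensor powers of representations of rooted tree quivers. Systems of subspaces are a special case. We need a quantitative version in which the summands are almost orthogonal, and we prove it directly. Each splitting removes a controller from every summand. Hence distortion is incurred at most $N$ times, however high the order of the chaos.

Section 2 contains this linear algebra. Section 3 builds the centralized system and synthesizes the decentralized controls. Section 4 discusses particular cases and proves the lower bound. Section 5 treats the infinite horizon.

## 2. Tensor powers of the information pattern

### 2.1. Configurations

A *configuration* is a finite-dimensional Euclidean space $L$ with subspaces $L^1,\dots,L^N$. For $\tau\subset[N]$ put $L^\tau=\bigcap_{i\in\tau}L^i$, with $L^\emptyset=L$. We say that $L$ is *supported in* $\sigma\subset[N]$ if $L^i=0$ for $i\notin\sigma$. The pattern is the configuration $H=(\mathbb R^d;H^1,\dots,H^N)$.

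A *morphism* $\phi:L\to K$ is a linear map with $\phi L^i\subset K^i$ for all $i$. It is an *isomorphism* if it has an inverse which is a morphism. An isomorphism has *distortion at most $\lambda$* if, after multiplication by a positive scalar, $|y|\le|\phi y|\le\lambda|y|$ for all $y$. We always use this normalization when a distortion bound is given.

Direct sums are orthogonal. Tensor products are defined by $(L\otimes K)^i=L^i\otimes K^i$, so that $(L\otimes K)^\tau=L^\tau\otimes K^\tau$. The unit is $\mathbf 1=(\mathbb R;\mathbb R,\dots,\mathbb R)$, and $L^{\otimes0}=\mathbf 1$. We regard $\mathbb R^q$ as $\mathbf 1^{\oplus q}$, so $K\otimes\mathbb R^q$ is the sum of $q$ copies of $K$.

Write $L\prec_\lambda K$ if, for some $q$, there are morphisms
$$\alpha:L\to K\otimes\mathbb R^q,\quad \beta:K\otimes\mathbb R^q\to L,\qquad \beta\alpha=I,\quad\|\alpha\|\le\lambda,\quad\|\beta\|\le1.$$
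This relation is transitive, with the constants multiplying. It is preserved by direct sums on the left and by tensoring both sides with a configuration. An orthogonal summand $L$ of $K$ satisfies $L\prec_1K$.

Let $\gamma(L)$ be the largest $\gamma\in(0,1]$ such that
$$\operatorname{dist}(y,L^j)\ge\gamma\operatorname{dist}(y,L^\tau\cap L^j)\qquad\text{for all }\tau,\ j\text{ and }y\in L^\tau .$$
Let $P_\tau$ and $P_j$ be the orthogonal projections onto $L^\tau$ and $L^j$. The condition says that the eigenvalues of $P_\tau P_jP_\tau$ other than $1$ are at most $1-\gamma^2$. Since eigenvalues multiply under tensor products,

$$\gamma(L^{\otimes k})\ge\gamma(L). \tag{2.1}$$

If $L$ is isomorphic to $L_0\oplus L_1$ with distortion at most $\lambda$, the definition gives

$$\gamma(L_0)\ge\gamma(L)/\lambda. \tag{2.2}$$

### 2.2. Almost orthogonal splitting

**Lemma 2.1.** *Let $E$ be supported in $\sigma$, and let $0\le h<|\sigma|$. Suppose that $\gamma(E)\ge\gamma>0$ and that $E^\tau=0$ whenever $|\tau|>h$. For every $\delta\in(0,1]$ there are an integer*
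$$1\le k\le c(N,h,\gamma)\,(\log(3/\delta))^h$$
*and an isomorphism $\phi:E^{\otimes k}\to\bigoplus_{i\in\sigma}K_i$ of distortion at most $e^\delta$, where $K_i$ is supported in $\sigma\setminus\{i\}$. If no bound on the distortion is required, one can take $k=N^h$.*

*Proof.* We use induction on $h$. If $h=0$, all $E^i$ vanish and $k=1$ works. Let $h\ge1$, put $\rho=\sqrt{1-\gamma^2}$, and let $\mathcal T$ be the family of $h$-element subsets of $\sigma$. The integer $m\ge1$ is chosen below.

*Step 1: removing the $h$-fold intersections.* Let $\tau\in\mathcal T$ and $j\notin\tau$. Then $E^\tau\cap E^j=0$, so the product of the orthogonal projections onto $(E^\tau)^{\otimes m}$ and $(E^j)^{\otimes m}$ has norm at most $\rho^m$. Let $\Pi_{\tau j}$ be the projection of $E^{\otimes m}$ onto the first space which vanishes on the second space and on the orthogonal complement of their sum. Then
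$$\|\Pi_{\tau j}\|\le(1-\rho^{2m})^{-1/2}.$$
For $j\in\tau$, let $\Pi_{\tau j}$ be the orthogonal projection onto $(E^\tau)^{\otimes m}$. On $L=E^{\otimes Nm}$ define
$$\Pi_\tau=\Pi_{\tau1}\otimes\cdots\otimes\Pi_{\tau N},\qquad \Pi_0=I-\sum_{\tau\in\mathcal T}\Pi_\tau .$$

The map $\Pi_\tau$ projects onto $L^\tau$ and kills $L^j$ for every $j\notin\tau$. It is therefore a morphism. For distinct $\tau,\tilde\tau\in\mathcal T$ we have $\Pi_\tau\Pi_{\tilde\tau}=0$, because $\tilde\tau$ contains an index outside $\tau$. Thus the $\Pi_\nu$, $\nu\in\mathcal T\cup\{0\}$, are complementary idempotent morphisms. It follows that
$$\psi:L\to\bigoplus_\nu L_\nu,\qquad \psi y=(\Pi_\nu y)_\nu,$$
is an isomorphism, where $L_\nu=\Pi_\nu L$ and $L_\nu^i=L_\nu\cap L^i$.

Each $L_\tau$ is supported in the proper subset $\tau$ of $\sigma$. The remainder $L_0$ is supported in $\sigma$, and $L_0^\tau=L_0\cap L^\tau=0$ whenever $|\tau|\ge h$.

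*Step 2: the distortion of $\psi$.* A nonzero projection $\Pi$ satisfies $\|\Pi-\Pi'\|^2=\|\Pi\|^2-1$, as one sees from its block form relative to its range. Hence $\|\Pi_\nu\|\le c$ and $\|\Pi_\nu-\Pi_\nu'\|\le c\rho^m$ for all $\nu$, with $c=c(N,\gamma)$. Since
$$\psi'\psi-I=\sum_\nu(\Pi_\nu'-\Pi_\nu)\Pi_\nu,$$
we get $\|\psi'\psi-I\|\le c\rho^m$. So for $\theta\in(0,1]$, the distortion of $\psi$ is at most $e^\theta$ once $m\ge c_1(N,\gamma)\log(3/\theta)$.

*Step 3: induction.* Put
$$\bar k=c(N,h-1,\gamma/2)(\log(6/\delta))^{h-1},\qquad \theta=\delta/(2\bar k),$$
where we may assume $\bar k\ge1$. Take the least $m$ allowed by Step 2, so that $m\le c\log(3/\delta)$. Since $e^\theta<2$, (2.1) and (2.2) give $\gamma(L_0)\ge\gamma/2$. By induction, $L_0^{\otimes k_0}$ has a splitting of the required kind with distortion at most $e^{\delta/2}$, for some $k_0\le\bar k$.

The isomorphism $\psi^{\otimes k_0}$ has distortion at most $e^{\delta/2}$. Its target is the orthogonal sum of $L_0^{\otimes k_0}$ and of products containing a factor $L_\tau$. Each of the latter is supported in a proper subset of $\sigma$. Splitting the first summand proves the claim with $k=Nmk_0$. For the last assertion, take $m=1$ at every step. $\square$

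The next lemma is a standard use of permutation symmetry. It keeps the dimensions polynomial.

**Lemma 2.2.** *If $\dim E\le d$ and $m\ge0$, then $E^{\otimes m}$ has an orthogonal summand $E^{[m]}$ with $\dim E^{[m]}\le(m+1)^{d^2}$ and $E^{\otimes m}\prec_1E^{[m]}$.*

*Proof.* Let $\mathcal R$ be the algebra generated by $I$ and the orthogonal projections onto the spaces $(E^i)^{\otimes m}$. It lies in the span of the operators $g^{\otimes m}$, $g\in\operatorname{End}E$. Hence $\dim\mathcal R\le(m+1)^{d^2}$.

Since $\mathcal R$ is closed under transposition, it is semisimple, and $E^{\otimes m}$ is an orthogonal sum of simple $\mathcal R$-modules. This is also a sum of configurations, and $\mathcal R$-linear maps are morphisms. By polar decomposition, isomorphic summands are isometrically isomorphic. Let $E^{[m]}$ consist of one summand from each isomorphism class. Every simple module occurs in the regular module, so $\dim E^{[m]}\le\dim\mathcal R$. $\square$

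### 2.3. Existence of a finite model

A *model of the pattern with distortion $\kappa$* consists of a configuration $M$, a unit vector $o\in M^{[N]}$, a symmetric operator $\Lambda$ on $M$ with $I\le\Lambda\le\kappa I$, and morphisms
$$\alpha:M\otimes H\to M\otimes\mathbb R^q,\qquad\beta:M\otimes\mathbb R^q\to M\otimes H$$
such that

$$\beta\alpha=I,\qquad\|\beta\|\le1,\qquad|(\Lambda\otimes I)\alpha z|\le|(\Lambda\otimes I)z|\quad\text{for all }z. \tag{2.3}$$

Its *size* is $r=\dim M$.

**Theorem 2.3.** *For every pattern and every $\varepsilon\in(0,1]$ there is a model with*
$$\kappa^2=1+\varepsilon,\qquad r\le c\,(\log(3/\varepsilon))^{N^2d^2},$$
*where $c$ depends only on the pattern. There is also a model with some finite distortion and size*
$$r\le r_0(N,d):=3\,N!\,(N^{N-1}+1)^{Nd^2+1}.$$
*In both cases one can take $q\le dr^2$.*

*Proof.* For $\sigma\subset[N]$, let $E_\sigma$ be the orthogonal complement of $H^\sigma$ in $\mathbb R^d$. Put $E_\sigma^i=H^i\cap E_\sigma$ for $i\in\sigma$, and $E_\sigma^i=0$ otherwise. For every $L$ supported in $\sigma$ we have, isometrically,

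$$L\otimes H=L^{\oplus\dim H^\sigma}\oplus(L\otimes E_\sigma). \tag{2.4}$$

Let $\lambda=\kappa^{1/N}$ and $\sigma\ne\emptyset$. Since $E_\sigma^\sigma=0$, Lemma 2.1 applies to $E_\sigma$ with $h=|\sigma|-1$ and $e^\delta=\lambda$. It gives an exponent $k_\sigma\le c(\log(3/\varepsilon))^{N-1}$ and an isomorphism $\phi=(\phi_i)_{i\in\sigma}$ onto $\bigoplus_i K_i$.

Let $F_{\sigma,i}=\phi_i(E_\sigma^{[k_\sigma]})$, with the subspaces $F_{\sigma,i}\cap K_i^j$. This configuration is supported in $\sigma\setminus\{i\}$ and has dimension at most $(k_\sigma+1)^{d^2}$. We have

$$E_\sigma^{[m]}\otimes E_\sigma\prec_1E_\sigma^{[m+1]},\qquad E_\sigma^{[k_\sigma]}\prec_\lambda\bigoplus_{i\in\sigma}F_{\sigma,i}. \tag{2.5}$$

The first relation follows from Lemma 2.2, since its left side is an orthogonal summand of $E_\sigma^{\otimes(m+1)}$. For the second, use the restriction of $\phi$. A left inverse is $\phi^{-1}$ followed by the orthogonal projection onto $E_\sigma^{[k_\sigma]}$. For $\sigma=\emptyset$ we have $E_\sigma=0$, and we set $k_\sigma=1$. In all cases $E_\sigma^{[0]}=\mathbf 1$.

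For a word $w$ of distinct letters from $[N]$, let $\sigma(w)$ be the set of letters not in $w$. Define
$$F_\emptyset=\mathbf 1,\qquad F_{wi}=F_w\otimes F_{\sigma(w),i},\qquad M_{w,m}=F_w\otimes E_{\sigma(w)}^{[m]}\quad(0\le m<k_{\sigma(w)}).$$
Then $M_{w,m}$ is supported in $\sigma(w)$. Let $M_s$ be the sum of all $M_{w,m}$ with $w$ of length $s$, and put $M_{N+1}=0$. Set $M=\bigoplus_{s=0}^NM_s$ and $o=1\in M_{\emptyset,0}=\mathbf 1$.

By (2.4), $M_{w,m}\otimes H$ is the orthogonal sum of copies of $M_{w,m}$ and of $M_{w,m}\otimes E_{\sigma(w)}$. By (2.5), the last summand is $\prec_1M_{w,m+1}$ if $m+1<k_{\sigma(w)}$, and is $\prec_\lambda\bigoplus_iM_{wi,0}$ otherwise. Therefore
$$M_s\otimes H=O_s\oplus\tilde O_s,\qquad O_s\prec_1M_s,\qquad\tilde O_s\prec_\lambda M_{s+1}.$$

Take the direct sum of the maps realizing these relations. Place each target copy of an $M_s$ in its own copy of $M$, and extend the left inverse by zero. This gives morphisms $\alpha,\beta$ with $\beta\alpha=I$ and $\|\beta\|\le1$.

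Let $\Lambda=\lambda^{N-s}I$ on $M_s$. The images under $\alpha$ of the spaces $O_s$ and $\tilde O_s$ are mutually orthogonal. On $O_s$, the map $\alpha$ is a contraction and the weight is unchanged. On $\tilde O_s$, its norm is at most $\lambda$ and the weight is divided by $\lambda$. This proves (2.3).

Let $k=\max_\sigma k_\sigma$. There are at most $3N!$ words. Each $M_{w,m}$ is a product of at most $N$ factors other than $\mathbf 1$, each of dimension at most $(k+1)^{d^2}$. Hence
$$r\le3N!\,(k+1)^{Nd^2+1}.$$
The first bound follows because $(N-1)(Nd^2+1)\le N^2d^2$. For the second, use the last assertion of Lemma 2.1, let $\lambda$ be the largest resulting distortion, and put $\kappa=\lambda^N$.

Finally, the range of $\alpha$ has dimension $dr$, so it lies in $M\otimes U$ for a subspace $U\subset\mathbb R^q$ of dimension at most $dr^2$. Replace $\mathbb R^q$ by $U$ and restrict $\beta$. $\square$

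## 3. Synthesis of the decentralized controls

### 3.1. The lifted system

Fix a model. Let $(e_j)$ and $(f_\mu)$ be the standard bases of $\mathbb R^d$ and $\mathbb R^q$. Define operators $a_{\mu j}$ and $b_{j\mu}$ on $M$ by
$$\alpha(y\otimes e_j)=\sum_\mu a_{\mu j}y\otimes f_\mu,\qquad\beta(y\otimes f_\mu)=\sum_jb_{j\mu}y\otimes e_j .$$
The identity $\beta\alpha=I$ reads

$$\sum_\mu b_{j\mu}a_{\mu k}=\delta_{jk}I. \tag{3.1}$$

Let $\mathbf W$ be a $q$-dimensional Brownian motion with augmented filtration $(\mathcal G_t)$. The *lifted system* has state space $\mathbb R^n\otimes M$ and control space
$$\mathbf U=\bigoplus_i\mathbb R^{l_i}\otimes M^i\subset\mathbb R^l\otimes M.$$
Its equation is

$$d\mathbf X=(\mathbf A\mathbf X+\mathbf B\mathbf u)\,dt+\sum_{\mu=1}^q(\mathbf C^\mu\mathbf X+\mathbf D^\mu\mathbf u)\,d\mathbf W^\mu, \tag{3.2}$$

where
$$\mathbf A=A\otimes I,\quad\mathbf B=(B\otimes I)|_{\mathbf U},\quad\mathbf C^\mu=\sum_jC^j\otimes a_{\mu j},\quad\mathbf D^\mu=\Big(\sum_jD^j\otimes a_{\mu j}\Big)\Big|_{\mathbf U}.$$
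The lifted weights are $\mathbf Q=Q\otimes I$, $\mathbf G=G\otimes I$ and the compression $\mathbf R$ of $R\otimes I$ to $\mathbf U$.

A *lifted pair* $\mathbf Z=(\mathbf X,\mathbf u)$ is a solution of (3.2) in which $\mathbf u$ is any $(\mathcal G_t)$-progressive $\mathbf U$-valued process, square integrable on finite intervals. Thus the lifted system has no information constraint. The next lemma replaces measurability with respect to $\mathcal F^i_t$ by the pointwise condition of taking values in $M^i$.

**Lemma 3.1.** *There are linear operators*
$$\Phi:L^2(\mathcal F_\infty)\to L^2(\mathcal G_\infty;M),\qquad\Psi:L^2(\mathcal G_\infty;M)\to L^2(\mathcal F_\infty)$$
*with the following properties.*

*(a) $\Psi\Phi=I$, $\|\Phi\|\le\kappa$ and $\|\Psi\|\le1$. Moreover $\Phi1=o$, and $\Psi y=\langle o,y\rangle$ for constant $y\in M$.*

*(b) $\Phi$ maps $L^2(\mathcal F_t)$ into $L^2(\mathcal G_t;M)$, and $L^2(\mathcal F^i_t)$ into $L^2(\mathcal G_t;M^i)$. In each case $\Psi$ maps the second space into the first.*

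*(c) For square-integrable progressive integrands,*
$$\Phi\int_0^t\xi\,dW^j=\sum_\mu\int_0^ta_{\mu j}\Phi\xi\,d\mathbf W^\mu,\qquad\Psi\int_0^t\zeta\,d\mathbf W^\mu=\sum_j\int_0^t\Psi(b_{j\mu}\zeta)\,dW^j .$$

*Proof.* For $k\ge0$ define $\alpha_k:H^{\otimes k}\to M\otimes(\mathbb R^q)^{\otimes k}$, and $\beta_k$ in the opposite direction, by
$$\alpha_k(e_{j_1}\otimes\cdots\otimes e_{j_k})=\sum_{\mu_1,\dots,\mu_k}a_{\mu_kj_k}\cdots a_{\mu_1j_1}o\otimes f_{\mu_1}\otimes\cdots\otimes f_{\mu_k},$$
$$\beta_k(y\otimes f_{\mu_1}\otimes\cdots\otimes f_{\mu_k})=\sum_{j_1,\dots,j_k}\langle o,b_{j_1\mu_1}\cdots b_{j_k\mu_k}y\rangle\,e_{j_1}\otimes\cdots\otimes e_{j_k}.$$
The map $\alpha_k$ tensors with $o$ and then applies $\alpha$ to $M$ and each factor $H$ in turn. The map $\beta_k$ applies $\beta$ in the reverse order and then pairs with $o$. Hence both are morphisms, $\beta_k\alpha_k=I$, and $\|\beta_k\|\le1$. By (2.3),
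$$|\alpha_kg|\le|(\Lambda\otimes I)\alpha_kg|\le|\Lambda o|\,|g|\le\kappa|g|,$$
uniformly in $k$.

By the Wiener–Itô theorem [5], each $\xi\in L^2(\mathcal F_\infty)$ has a unique expansion
$$\xi=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k}\int_{0<s_1<\dots<s_k}g_k^{j_1\dots j_k}(s)\,dW^{j_1}_{s_1}\cdots dW^{j_k}_{s_k}.$$
The kernel $g_k$ takes values in $H^{\otimes k}$, and $\mathbb E\xi^2=\sum_k\|g_k\|_{L^2}^2$. The variable $\xi$ is $\mathcal F_t$-measurable exactly when the kernels vanish for $s_k>t$. Applying the same theorem to $Y^i$, it is $\mathcal F^i_t$-measurable exactly when, in addition, each $g_k$ takes values in $(H^i)^{\otimes k}$.

Likewise, an element of $L^2(\mathcal G_\infty;M)$ has kernels with values in $M\otimes(\mathbb R^q)^{\otimes k}$. It is $M^i$-valued exactly when these values lie in $M^i\otimes(\mathbb R^q)^{\otimes k}$.

Let $\Phi$ and $\Psi$ act on the values of the $k$th kernel by $\alpha_k$ and $\beta_k$. Then (a) and (b) follow.

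For (c), the kernel of order $k+1$ of $\int_0^t\xi\,dW^j$, at last time $s\le t$, is the $k$th kernel of $\xi_s$ tensored with $e_j$. The same rule holds for $\mathbf W$. The two formulas therefore follow from
$$\alpha_{k+1}(g\otimes e_j)=\sum_\mu(a_{\mu j}\alpha_kg)\otimes f_\mu,\qquad\beta_{k+1}(z\otimes f_\mu)=\sum_j\beta_k(b_{j\mu}z)\otimes e_j,$$
where $a_{\mu j}$ and $b_{j\mu}$ act on the factor $M$. $\square$

We apply $\Phi$ and $\Psi$ to random vectors coordinatewise, and to processes at each time, choosing progressive versions. They commute with deterministic matrices acting on the coordinates. Being bounded, they also commute with integration in time.

### 3.2. Equivalence of the two systems

Together with Theorem 2.3, the following is our main result.

**Theorem 3.2.** *Fix a model of size $r$ and distortion $\kappa$. The following statements hold for all dimensions $n,l_i$, all coefficients in (1.1), all $x$, and every matrix $S\ge0$ of size $n+l$.*

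*(i) If $Z$ is an admissible pair starting from $x$, then $\mathbf Z=\Phi Z$ is a lifted pair starting from $x\otimes o$, and*
$$\mathbb E\langle(S\otimes I)\mathbf Z_t,\mathbf Z_t\rangle\le\kappa^2\,\mathbb E\langle SZ_t,Z_t\rangle .$$

*(ii) If $\mathbf Z$ is a lifted pair starting from $x\otimes o$, then $Z=\Psi\mathbf Z$ is an admissible pair starting from $x$, and*
$$\mathbb E\langle SZ_t,Z_t\rangle\le\mathbb E\langle(S\otimes I)\mathbf Z_t,\mathbf Z_t\rangle .$$

*These inequalities hold for almost every $t$, and for every $t$ if $S$ involves only the state.*

*(iii) If $\mathbf u=\Theta\mathbf X$ in (ii), with $\Theta$ deterministic and locally bounded, then $\Psi\mathbf u$ is a linear strategy of order $nr^2$. Its internal states satisfy $\mathbb E|\eta^i_t|^2\le r\,\mathbb E|\mathbf X_t|^2$. It is time-invariant if $\Theta$ and the coefficients are constant.*

*Proof.* (i) Apply $\Phi$ to the integral form of (1.1). Lemma 3.1(a) and (c) give (3.2) with initial state $x\otimes o$. By Lemma 3.1(b), $\Phi u$ is adapted and $\mathbf U$-valued. For the inequality, apply $\|\Phi\|\le\kappa$ to each coordinate of $S^{1/2}Z_t$.

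(ii) By Lemma 3.1(b), $u=\Psi\mathbf u$ is admissible. Put $\zeta^k=(C^k\otimes I)\mathbf X+(D^k\otimes I)\mathbf u$. Lemma 3.1(c) and (3.1) give
$$\Psi\sum_{\mu,k}\int_0^ta_{\mu k}\zeta^k\,d\mathbf W^\mu=\sum_{j,k}\int_0^t\Psi\Big(\sum_\mu b_{j\mu}a_{\mu k}\zeta^k\Big)dW^j=\sum_j\int_0^t(C^jX+D^ju)\,dW^j .$$
So $\Psi$ turns (3.2) into (1.1). The inequality follows from $\|\Psi\|\le1$.

(iii) Identify $\mathbb R^n\otimes M$ with $\mathbb R^{nr}$. For $y\in M$ put $\eta_t(y)=\Psi(\mathbf X_t\otimes y)\in\mathbb R^{nr}$, which is linear in $y$. Lemma 3.1 gives $\eta_0(y)=\langle o,y\rangle\,x\otimes o$ and

$$d\eta(y)=(\mathbf A+\mathbf B\Theta)\,\eta(y)\,dt+\sum_{j,\mu}(\mathbf C^\mu+\mathbf D^\mu\Theta)\,\eta(b_{j\mu}y)\,dW^j . \tag{3.3}$$

Let $y\in M^i$. Since $\beta$ is a morphism, $\sum_jb_{j\mu}y\otimes e_j\in M^i\otimes H^i$. Hence every $b_{j\mu}y$ lies in $M^i$, and $W$ may be replaced by $Y^i$ in (3.3).

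Let $(y_\nu)$ be an orthonormal basis of $M^i$. Then $\eta^i=(\eta(y_\nu))_\nu$ solves a closed linear equation driven by $Y^i$, of dimension at most $nr^2$. Write the $i$th component of the feedback as $\mathbf u^i=\sum_\nu(\Theta^i_\nu\mathbf X)\otimes y_\nu$. Then

$$u^i=\sum_\nu\Theta^i_\nu\,\eta(y_\nu), \tag{3.4}$$

which has the form (1.5). Finally, $\mathbb E|\eta_t(y_\nu)|^2\le\mathbb E|\mathbf X_t|^2$ for each $\nu$. $\square$

### 3.3. Near-optimal control from one Riccati equation

**Theorem 3.3.** *Let $T<\infty$, $Q,G\ge0$ and $R\gg0$. Take a model with $\kappa^2=1+\varepsilon$. Let $\mathbf P$ and $\Theta$ be given by (1.3) and (1.4) for the lifted coefficients and weights. Then the linear strategy $\hat u$ of order $nr^2$ defined by (3.3) and (3.4) satisfies, for every $x$,*
$$V^T(x)\le J^T(\hat u)\le\langle\mathbf P_0(x\otimes o),x\otimes o\rangle\le(1+\varepsilon)V^T(x).$$

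*Proof.* The lifted problem is classical, with $\mathbf Q,\mathbf G\ge0$ and $\mathbf R\gg0$. Its value is the third term, and $\Theta$ attains it. Theorem 3.2(ii) and (iii) give the first two inequalities. By Theorem 3.2(i), every admissible $u$ yields a lifted control of cost at most $(1+\varepsilon)J^T(u)$. Taking the infimum over $u$ gives the last inequality. $\square$

## 4. Particular cases

### 4.1. One deterministic and one random controller: $H^1=0$ and $H^2=\mathbb R^d$

Let $M$ have the orthonormal basis $o,\tilde o$, with $M^1=\mathbb Ro$ and $M^2=M$. Take $q=2d$ and
$$\alpha(o\otimes e_j)=\tilde o\otimes f_j,\qquad\alpha(\tilde o\otimes e_j)=\tilde o\otimes f_{d+j},\qquad\beta=\alpha',\qquad\Lambda=I.$$
This is a model with $r=2$ and $\kappa=1$, so Theorem 3.3 is exact. The components of $\mathbf X$ along $o$ and $\tilde o$ play the roles of the mean and the fluctuation. The matrix $\mathbf P$ is block diagonal, and its blocks are the solutions $P_2$ and $P_1$ of Hu and Tang [4].

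### 4.2. Two projections that do not commute

**Theorem 4.1.** *Suppose that $\pi_1\pi_2\ne\pi_2\pi_1$. There is a problem with constant coefficients, $n=2$, $T=3$ and $R=I$, and an initial state $x$ with $V^T(x)>0$, such that every linear strategy of order $p\ge1$ satisfies*
$$J^T(u)\ge(1+e^{-cp^2})\,V^T(x),$$
*where $c$ depends only on the pattern.*

Thus $(1+\varepsilon)$-optimality requires $p^2\ge c^{-1}\log(1/\varepsilon)$. By Theorem 3.3, every model with $\kappa^2\le1+\varepsilon$ has $4r^4\ge c^{-1}\log(1/\varepsilon)$.

*Proof.* Since the projections do not commute, $\pi_1\pi_2\pi_1$ has an eigenvalue $\rho^2$ with $0<\rho<1$. Let $v_1\in H^1$ be a unit eigenvector, and put $v_2=\pi_2v_1/\rho$. Then $|v_2|=1$ and $\pi_1v_2=\rho v_1$. With scalar controls, consider
$$d\xi=\xi\,d\langle v_1,W\rangle,\qquad dz=(\xi-u^1-u^2)\,dW^1,\qquad(\xi_0,z_0)=(1,0),$$
$$J^T(u)=\mathbb E|z_3|^2+\mathbb E\int_0^3|u|^2dt=\mathbb E\int_0^3\big(|\xi-u^1-u^2|^2+|u|^2\big)dt .$$

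Put $\mathcal E_t(v)=\exp(\langle v,W_t\rangle-|v|^2t/2)$. Then $\xi=\mathcal E(v_1)$ and $\mathbb E[\mathcal E_t(v)|\mathcal F^i_t]=\mathcal E_t(\pi_iv)$. With $\rho_m=\rho^{2m+1}$, define
$$u^{2*}_t=\sum_{m\ge0}4^{-m-1}\mathcal E_t(\rho_mv_2),\qquad u^{1*}_t=\tfrac12\mathbb E[\xi_t-u^{2*}_t|\mathcal F^1_t],$$
and $u^{i*}=0$ for $i>2$. Substitution gives $u^{2*}_t=\frac12\mathbb E[\xi_t-u^{1*}_t|\mathcal F^2_t]$. These are the first-order conditions, so $u^*$ is optimal, $V^T(x)>0$, and

$$J^T(u)-V^T(x)\ge\mathbb E\int_2^3|u^2_t-u^{2*}_t|^2dt. \tag{4.1}$$

Fix $t\in[2,3]$. For $0\le k\le p$, let $h_k$ and $\tilde h_k$ be the $k$-fold iterated integrals of $\langle v_2,W\rangle$ over $[0,1]$ and $[1,t]$, normalized in $L^2$. For a random variable $\zeta$, form the matrix
$$\mathcal H(\zeta)=\big(\mathbb E[\zeta h_k\tilde h_j]\big)_{0\le k,j\le p}.$$
The products $h_k\tilde h_j$ are orthonormal, so $\|\mathcal H(\zeta)\|\le\|\zeta\|_{L^2}$.

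For a linear strategy, $u^2_t$ is the inner product of the $\mathcal F_1$-measurable vector $\eta^2_1$ with a vector depending only on the increments of $W$ on $[1,t]$. Hence $\mathcal H(u^2_t)$ has rank at most $p$. On the other hand,
$$\mathcal H(u^{2*}_t)_{kj}=\frac{(t-1)^{j/2}}{\sqrt{k!\,j!}}\,\mathcal K_{kj},\qquad\mathcal K_{kj}=\sum_{m\ge0}4^{-m-1}\rho_m^{k+j}.$$

Identify $g\in\mathbb R^{p+1}$ with the polynomial having these coefficients. Then
$$\langle\mathcal Kg,g\rangle\ge4^{-p-1}\max_{m\le p}g(\rho_m)^2.$$
The nodes $\rho_0,\dots,\rho_p$ lie in $(0,1)$ and are at least $\Delta=(1-\rho^2)\rho^{2p}$ apart. Lagrange interpolation gives
$$|g|\le(p+1)(2/\Delta)^p\max_{m\le p}|g(\rho_m)|.$$
So the least singular value of $\mathcal K$ is at least $e^{-cp^2}$. The same holds for $\mathcal H(u^{2*}_t)$, since the two diagonal factors cost at most $p!$. Testing on a null vector of $\mathcal H(u^2_t)$ yields $\|u^2_t-u^{2*}_t\|_{L^2}\ge e^{-cp^2}$. Now use (4.1) and enlarge $c$. $\square$

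### 4.3. Random coefficients known to all controllers

Let $W^0$ be a further independent Brownian motion which everybody observes. Allow a term $(C^0X+D^0u)\,dW^0$ in (1.1), and let the coefficients and weights be bounded and progressive for the filtration of $W^0$. Add the corresponding term, with coefficients $C^0\otimes I$ and $(D^0\otimes I)|_{\mathbf U}$, to (3.2).

Extend $\Phi$ and $\Psi$ by tensoring with the identity on $L^2(\sigma(W^0))$. The extensions have the same norms and commute with multiplication by bounded functionals of $W^0$. They satisfy Lemma 3.1(c) and commute with integration against $W^0$. Both facts are immediate for elementary product integrands and follow in general by density.

The proofs of Theorem 3.2(i) and (ii) are then unchanged. For $T<\infty$ and $R\gg0$, the decentralized value is therefore within a factor $1+\varepsilon$ of that of a fully observed problem with random coefficients. The latter is solved by the backward stochastic Riccati equation of Tang [10].

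## 5. The infinite time-horizon case

All coefficients are now constant. For a symmetric operator $\Sigma$ on $(\mathbb R^n\otimes M)\oplus\mathbf U$, with blocks $\Sigma_{11},\Sigma_{21},\Sigma_{22}$, put
$$\mathcal L(\Sigma)=\mathbf A\Sigma_{11}+\Sigma_{11}\mathbf A'+\mathbf B\Sigma_{21}+\Sigma_{21}'\mathbf B'+\sum_\mu(\mathbf C^\mu,\mathbf D^\mu)\,\Sigma\,(\mathbf C^\mu,\mathbf D^\mu)'.$$
For $\Xi\ge0$, consider the linear matrix inequality

$$\Sigma\ge0,\qquad\mathcal L(\Sigma)+\Xi\le0. \tag{5.1}$$

Only the lifted initial states $x\otimes o$ have to be stabilized. We therefore need a version of the classical theory (see Ait Rami and Zhou [1]) for a subspace of initial states. Parts (a) and (b) below are standard second-moment arguments, and related results appear in [15, 16]. A pair is called *square integrable* if $\mathbb E\int_0^\infty|\mathbf Z|^2dt<\infty$, and $\Sigma_{11}^+$ denotes the pseudoinverse.

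**Lemma 5.1.** *(a) If $\mathbf Z$ is a square-integrable lifted pair starting from $y$, then $\Sigma=\mathbb E\int_0^\infty\mathbf Z\mathbf Z'dt$ solves (5.1) with $\Xi=yy'$.*

*(b) Let $\Sigma$ solve (5.1) with $\Xi=\sum_\nu y_\nu y_\nu'$. Let $\mathbf Z^\nu$ start from $y_\nu$ under the feedback $\Theta=\Sigma_{21}\Sigma_{11}^+$. Then each $\mathbf Z^\nu$ decays exponentially in mean square, and*
$$\sum_\nu\mathbb E\int_0^\infty\mathbf Z^\nu(\mathbf Z^\nu)'dt\le\Sigma .$$

*(c) If some lifted pair starting from $y$ satisfies $\mathbb E|\mathbf X_t|^2\to0$, then some lifted pair starting from $y$ is square integrable.*

*Proof.* (a) Itô's formula gives
$$\mathbb E\mathbf X_T\mathbf X_T'=yy'+\mathcal L\Big(\mathbb E\int_0^T\mathbf Z\mathbf Z'dt\Big).$$
Let $T\to\infty$ along a sequence on which the left side tends to zero.

(b) Put $\Gamma=\binom I\Theta$ and $\mathcal L_\Theta(S)=\mathcal L(\Gamma S\Gamma')$. Since $\Sigma\ge0$, the matrix $\Sigma-\Gamma\Sigma_{11}\Gamma'$ is nonnegative and vanishes outside its lower right block. Hence
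$$\mathcal L_\Theta(\Sigma_{11})\le\mathcal L(\Sigma)\le-\Xi.$$
The semigroup $e^{t\mathcal L_\Theta}$ propagates the second moments of the closed loop, so it preserves nonnegativity. Therefore
$$\int_0^Te^{t\mathcal L_\Theta}\Xi\,dt\le\Sigma_{11}-e^{T\mathcal L_\Theta}\Sigma_{11}\le\Sigma_{11}.$$
Multiplying by $\Gamma$ and $\Gamma'$ proves the inequality. The function $e^{t\mathcal L_\Theta}\Xi$ is an integrable solution of a linear differential equation with constant coefficients, so it decays exponentially.

(c) Let $\mathcal Z$ be the smallest subspace containing $\mathbf Z_t(\omega)$ for almost every $(t,\omega)$, and let $\mathcal X$ be its projection on the state space. By continuity, $\mathbf X_t\in\mathcal X$ for all $t$. In particular $y\in\mathcal X$. By minimality, there are finitely many times $s_\nu$ such that $\sum_\nu\mathbb E\mathbf X_{s_\nu}\mathbf X_{s_\nu}'$ is positive definite on $\mathcal X$.

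Since $\mathbf X$ stays in $\mathcal X$, its drift and diffusion coefficients lie in $\mathcal X$ almost everywhere. By minimality again, $(\mathbf A,\mathbf B)$ and each $(\mathbf C^\mu,\mathbf D^\mu)$ map $\mathcal Z$ into $\mathcal X$. Choose a linear map $\Theta_0:\mathcal X\to\mathbf U$ with graph in $\mathcal Z$, and let $\mathbf U_0=\{\mathbf v:(0,\mathbf v)\in\mathcal Z\}$. The substitution $\mathbf u=\Theta_0\mathbf X+\mathbf v$ defines a linear system with state space $\mathcal X$ and control space $\mathbf U_0$. The given pair is one of its trajectories.

For this system, let $g_t(z)$ be the infimum of the second moment at time $t$ over all trajectories starting from $z$. It is a nonnegative quadratic form in $z$. Conditioning on $\mathcal G_s$ gives
$$\mathbb Eg_t(\mathbf X_s)\le\mathbb E|\mathbf X_{s+t}|^2.$$
Summing over $s=s_\nu$ shows that $g_t\to0$ on $\mathcal X$ as $t\to\infty$.

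Hence, for some $t>0$, the vectors of an orthonormal basis of $\mathcal X$ can be steered so that their second moments at time $t$ sum to at most $1/2$. By linear combination, every $z\in\mathcal X$ has a control, linear in $z$, whose trajectory satisfies
$$\mathbb E|\mathbf X_t|^2\le|z|^2/2,\qquad\mathbb E\int_0^t|\mathbf Z|^2ds\le c|z|^2.$$
Repeating this control on successive intervals of length $t$, with the shifted Brownian motion, gives a square-integrable pair. $\square$

**Theorem 5.2.** *Let the coefficients be constant and the pattern arbitrary. Fix any model, for instance one of size $r\le r_0(N,d)$. The following are equivalent.*

*(i) For every $x$, some admissible control gives $\mathbb E|X_t|^2\to0$.*

*(ii) For every $x$, some admissible control gives $\mathbb E\int_0^\infty(|X|^2+|u|^2)\,dt<\infty$.*

*(iii) Inequality (5.1) has a solution for $\Xi=I_n\otimes oo'$.*

*(iv) There are a time-invariant linear strategy of order $nr^2$ and constants $c,\theta>0$ such that, for all $x$ and $t$,*
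$$\mathbb E\Big(|X_t|^2+\sum_i|\eta^i_t|^2\Big)\le ce^{-\theta t}|x|^2 .$$

*Proof.* Assume (i) or (ii), and let $x_1,\dots,x_n$ be the standard basis of $\mathbb R^n$. Theorem 3.2(i), together with Lemma 5.1(c) in case (i), gives a square-integrable lifted pair from each $x_\nu\otimes o$. Adding the matrices from Lemma 5.1(a) proves (iii).

Assume (iii). By Lemma 5.1(b) and linearity, the feedback $\Sigma_{21}\Sigma_{11}^+$ gives $\mathbb E|\mathbf X_t|^2\le ce^{-\theta t}|x|^2$ from every $x\otimes o$. Theorem 3.2(ii) and (iii) then give (iv).

Finally, (iv) implies both (i) and (ii). $\square$

The last theorem concerns performance. Its first part does not refer to any weights, so it also covers singular costs and several quadratic criteria at once.

**Theorem 5.3.** *Let the coefficients be constant, and take a model with $\kappa^2=1+\varepsilon$.*

*(i) Let $Z$ be any square-integrable admissible pair starting from $x$. There is a time-invariant linear strategy of order $nr^2$ whose pair $\hat Z$ from $x$ decays exponentially in mean square and satisfies the matrix inequality*
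$$\mathbb E\int_0^\infty\hat Z\hat Z'dt\le(1+\varepsilon)\,\mathbb E\int_0^\infty ZZ'dt .$$

*(ii) Suppose that $Q>0$, $R>0$ and the conditions of Theorem 5.2 hold. Then $\operatorname{tr}(\mathbf Q\Sigma_{11})+\operatorname{tr}(\mathbf R\Sigma_{22})$ attains its minimum over the solutions of (5.1) with $\Xi=I_n\otimes oo'$. For a minimizer, the strategy $\hat u$ given by (3.3) and (3.4) with $\Theta=\Sigma_{21}\Sigma_{11}^+$ satisfies*
$$J^\infty(\hat u)\le(1+\varepsilon)V^\infty(x)\qquad\text{for every }x.$$

*Proof.* (i) Let $\Sigma$ be the matrix of Lemma 5.1(a) for $\Phi Z$. Take the feedback of Lemma 5.1(b), and let $\hat Z$ be the image of the closed-loop pair under $\Psi$. By Theorem 3.2, it comes from a strategy of the stated kind and decays exponentially. For every $S\ge0$, Theorem 3.2 and Lemma 5.1(b) give
$$\mathbb E\int_0^\infty\langle S\hat Z,\hat Z\rangle dt\le\mathbb E\int_0^\infty\langle(S\otimes I)\Phi Z,\Phi Z\rangle dt\le(1+\varepsilon)\,\mathbb E\int_0^\infty\langle SZ,Z\rangle dt .$$

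(ii) The feasible set is nonempty and the sublevel sets are compact, so a minimum $m_*$ exists. Let $\mathbf V(x)$ be the infimum of the lifted cost from $x\otimes o$, and let $\mathbf J(x)$ be the lifted cost of the feedback $\Theta$. Both are finite quadratic forms in $x$, and $\mathbf J\ge\mathbf V$.

Lemma 5.1(b) gives $\sum_\nu\mathbf J(x_\nu)\le m_*$. Pairs of finite cost are square integrable, so Lemma 5.1(a) gives $m_*\le\sum_\nu\mathbf V(x_\nu)$. Thus the nonnegative form $\mathbf J-\mathbf V$ has trace zero and vanishes. By Theorem 3.2,
$$J^\infty(\hat u)\le\mathbf J(x)=\mathbf V(x)\le(1+\varepsilon)V^\infty(x).\qquad\square$$

**Example 5.4.** Higher tensor powers do affect stabilizability. Let $d=2$ and $H^i=\mathbb Rv_i$, where no two of $e_1,v_1,\dots,v_N$ are parallel. Any two controllers together observe all of $W$. For $k\ge1$, consider
$$d\xi^0=-\xi^0dt,\qquad d\xi^m=-\xi^m\,dt+\xi^{m-1}dW^1\quad(1\le m\le k),\qquad dz=\Big(z+\xi^k+\sum_iu^i\Big)dt .$$
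This system is stabilizable if and only if $N\ge k+1$.

Indeed, all the $\xi^m$ decay, and $e^t\xi^k_t$ is a linear combination of iterated integrals of $W^1$ of orders $m\le k$. If $N\ge k+1$, the Vandermonde determinant shows that $e_1^{\otimes m}$ lies in the span of the $v_i^{\otimes m}$ for $m\le k$. The controllers can then produce $\sum_iu^i_t=-\xi^k_t-2z_0e^{-t}$, which gives $z_t=z_0e^{-t}$.

If $N\le k$, start from $\xi^0_0=1$, with all other coordinates zero. Choose $g_1,\dots,g_k\in\mathbb R^2$ with $\langle g_i,e_1\rangle=1$, and with $g_i\perp v_i$ for $i\le N$. Let $\zeta$ be the iterated integral over $[0,1]$ with kernel $g_1\otimes\cdots\otimes g_k$. Then $\mathbb E[\zeta u^i_t]=0$ for every admissible control, so
$$\frac d{dt}\mathbb E[\zeta z_t]=\mathbb E[\zeta z_t]+e^{-t}\frac{(t\wedge1)^k}{k!}.$$
Hence $\mathbb E|z_t|^2\to\infty$.

## References

[1] M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, *IEEE Trans. Automat. Control* 45 (2000), 1131–1143.

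[2] J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, *SIAM J. Control Optim.* 14 (1976), 419–444.

[3] C. D. Charalambous and N. U. Ahmed, Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures, Part II: Applications, arXiv:1302.3416.

[4] Y. Hu and S. Tang, Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs, arXiv preprint (2017); *Probab. Uncertain. Quant. Risk* 4 (2019).

[5] K. Itô, Multiple Wiener integral, *J. Math. Soc. Japan* 3 (1951), 157–169.

[6] R. Kinser, Rank functions on rooted tree quivers, *Duke Math. J.* 152 (2010), 27–92; arXiv:0807.4496.

[7] Q. Qi, L. Xie and H. Zhang, Optimal control for stochastic systems with multiple controllers of different information structures, *IEEE Trans. Automat. Control* 66 (2021), 4160–4175.

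[8] R. Radner, Team decision problems, *Ann. Math. Statist.* 33 (1962), 857–881.

[9] J. Shi, G. Wang and J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 83.

[10] S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, *SIAM J. Control Optim.* 42 (2003), 53–75.

[11] Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov–Riccati framework, arXiv:2612.20399.

[12] W. M. Wonham, On a matrix Riccati equation of stochastic control, *SIAM J. Control* 6 (1968), 681–697.

[13] J. Xu, W. Wang and H. Zhang, Stabilization of discrete-time multiplicative-noise system under decentralized controllers, *IEEE Trans. Automat. Control* 67 (2022), 5448–5455.

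[14] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM J. Control Optim.* 51 (2013), 2809–2838.

[15] *Maximal stabilizable subspace of stochastic linear systems*, preprint, arXiv:2612.42254.

[16] *Stabilizability for mean-field stochastic linear systems*, preprint, arXiv:2612.42265.
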